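# Broadcasting with side information: the possible costs of non-linear codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender holds $n$ blocks of $t$ bits and broadcasts one codeword to a set of receivers, each of which wants one block and knows some of the others. Let $\beta_t$ be the least number of bits that suffices, over all codes, linear or not. The sequence $\beta_t$ is nondecreasing, subadditive, and grows at least linearly.

We show that, up to scaling and an arbitrarily small relative error, there are no other restrictions. For every sequence $f$ with these three properties and every $\varepsilon>0$, there are an undirected side information graph and a constant $C$ such that $\beta_t=(1\pm\varepsilon)Cf(t)$ for all $t$ simultaneously. The analogous statement holds for the cost as a function of the alphabet size. For example, blocks of 100 bits may cost essentially the same as single bits, while blocks of 101 bits cost almost twice as much.

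We also consider the cost of $k$ independent copies of a network with one-bit blocks. If several receivers may want the same block, every concave function of $k$ that vanishes at $0$ and has linear growth occurs in the same approximate sense, but some subadditive functions do not. Moreover, an undirected graph may cost less than $2+\varepsilon$ bits per copy in the limit, while a single copy is arbitrarily expensive.

The main step determines, up to a factor $1+\varepsilon$ and for every alphabet, the optimal code for products of Hermitian orthogonality graphs of sufficiently large dimension. The proof combines entropy, a limiting argument, and Möbius inversion in the lattice of subspaces. It gives no bound on the size of the graphs.

## 1 Introduction

Informed source coding, introduced by Birk and Kol [4], concerns a server that must complete, by a single broadcast, the partial copies of a file held by many clients. We use the model of Alon, Hassidim, Lubetzky, Stav and Weinstein [1]. The sender holds blocks $x_1,\dots,x_n\in\{0,1\}^t$. A *broadcast network* $H$ is a nonempty set of receivers. A receiver is a pair $(i,J)$ with $i\notin J$: it wants $x_i$ and knows $x_j$ for $j\in J$. A code assigns a codeword to each input so that every receiver can always recover its block. The minimum length of a binary code is denoted by $\beta_t(H)$.

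An undirected graph defines a network with one block and one receiver at each vertex, in which each receiver knows the blocks of its neighbors. This is the symmetric case of Index Coding [3].

Padding, concatenation, and the demand of a single receiver show, respectively, that
$$\beta_t\le\beta_{t+1},\qquad \beta_{s+t}\le\beta_s+\beta_t,\qquad \beta_t\ge t. \tag{1}$$
In particular, the *broadcast rate* $\beta=\lim\beta_t/t$ exists. The authors of [1] set out to understand how the sequence $\beta_t$ can behave, and found networks with $\beta=2$ and $\beta_1=\Theta(\log n)$. In their example $\beta_t=\Theta(t+\log n)$, which is a fixed charge plus a charge per bit.

One might expect some such regularity in general, since a non-linear code is not tied to any field or dimension. Deciding this requires lower bounds that hold for all codes, are nearly tight, and depend on the exact size of the alphabet. Bounds obtained from linear information inequalities are proportional to $t$, so they cannot serve. In this paper we prove bounds of the required kind, and deduce that (1) describes the possible sequences completely, up to scaling and approximation.

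### 1.1 Our Results

Logarithms are in base 2. It is convenient to let the blocks range over any alphabet $\Sigma$ of size $a\ge2$. The *confusion graph* $\mathfrak C_a(H)$ has vertex set $\Sigma^n$, and $x,y$ are adjacent if $x_i\ne y_i$ and $x_J=y_J$ for some receiver $(i,J)$. Codes are the proper colorings of this graph. Put
$$L_a(H)=\log\chi(\mathfrak C_a(H)),\qquad L_a^*(H)=\log\frac{a^n}{\alpha(\mathfrak C_a(H))}.$$
Then $\beta_t=\lceil L_{2^t}\rceil$ and $L_a^*\le L_a$. Since the confusion graph is vertex transitive, $L_a^*$ is the logarithm of its fractional chromatic number $\chi_f$. Write $k\cdot H$ for $k$ disjoint copies of $H$. It was shown in [1] that $\beta^*(H):=\lim_k\beta_1(k\cdot H)/k$ equals $L_2^*(H)$.

Let $q_1,\dots,q_m$ be squares of prime powers, let $K_i$ be the field of order $q_i$, and let $w_1,\dots,w_m$ be positive integers. Equip $K_i^{rw_i}$ with the standard Hermitian form. The graph $G_r$ has as vertices the tuples $z=(z_1,\dots,z_m)$ with $z_i\in K_i^{rw_i}$ and $\langle z_i,z_i\rangle\neq0$ for all $i$. Distinct vertices $z,z'$ are adjacent if $\langle z_i,z_i'\rangle\ne0$ for some $i$.

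For each $i$, a linear code for $G_r$ delivers one symbol of $K_i$ per block using $rw_i\log q_i$ bits. The cheapest combination of these codes for an alphabet of size $a$ costs $r\kappa(a)$, where
$$\kappa(a)=\min\Big\{\sum_i\nu_iw_i\log q_i\ :\ \nu_i\in\mathbb Z_{\ge0},\ \prod_iq_i^{\nu_i}\ge a\Big\}.$$
Our first theorem states that no code does noticeably better. In particular, non-linear codes cannot avoid the rounding of the $\nu_i$ to integers.

**Theorem 1.1.** *Fix the $q_i$, the $w_i$ and $\varepsilon>0$. There is an $r_0$ such that for all $r\ge r_0$ and all $a\ge2$,*
$$(1-\varepsilon)\,r\kappa(a)\le L_a^*(G_r)\le L_a(G_r)\le r\kappa(a).$$

This leads to our main result.

**Theorem 1.2.** *Let $f:\{1,2,\dots\}\to\mathbb R$ be nondecreasing and subadditive, with $\inf_tf(t)/t>0$. For every $\varepsilon>0$ there are an undirected graph $G$ and a constant $C>0$ such that*
$$(1-\varepsilon)Cf(t)\le\beta_t(G)\le(1+\varepsilon)Cf(t)\qquad\text{for all }t\ge1.$$

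By (1), all three hypotheses are necessary. The following examples hold up to an arbitrarily small relative error.

- For $f(t)=\lceil t/s\rceil$, all block lengths from $1$ to $s$ have the same cost, and one further bit doubles it.
- For $f(t)=\sqrt t+\delta t$ with $\delta$ small, the cost is proportional to $\sqrt t$ on any prescribed finite range.
- For $f(t)=\min(t,T)+\delta t$, coding each bit separately is optimal for all $t\le T$, and yet $\beta\le\delta\beta_1$.

Theorem 1.2 follows from the corresponding statement for all alphabets.

**Theorem 1.3.** *Let $f:\{2,3,\dots\}\to\mathbb R$ be nondecreasing, with $f(ab)\le f(a)+f(b)$ and $\inf_af(a)/\log a>0$. For every $\varepsilon>0$ there are an undirected graph $G$ and a constant $C$, which may be taken arbitrarily large, such that*
$$(1-\varepsilon)Cf(a)\le L^*_a(G)\le L_a(G)\le(1+\varepsilon)Cf(a)\qquad\text{for all }a\ge2.$$

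The second source of savings discovered in [1] is the joint encoding of independent copies. The sequence $\beta_1(k\cdot H)$ also satisfies (1), but it is subject to further restrictions.

**Theorem 1.4.** *(i) Let $g:\{0,1,2,\dots\}\to\mathbb R$ be concave, with $g(0)=0$ and $\inf_{k\ge1}g(k)/k>0$. For every $\varepsilon>0$ there are a network $H$, in which several receivers may want the same block, and a constant $C>0$ such that*
$$(1-\varepsilon)Cg(k)\le\beta_1(k\cdot H)\le(1+\varepsilon)Cg(k)\qquad\text{for all }k\ge1.$$
*(ii) For every network $H$ and every $k\ge1$,*
$$\beta_1(k\cdot H)\le\beta_1(2\cdot H)+3k\big(\beta_1(2\cdot H)-\beta_1(H)\big).$$

Thus the costs of one, two and three bits can approach the ratio $1:1:2$, but the costs of one, two and three copies cannot.

Finally, it was asked in [1] whether the ratio $\chi/\chi_f$ of the confusion graph is unbounded for networks that come from graphs. It is, even when $\chi_f$ is close to $4$.

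**Theorem 1.5.** *For all $\varepsilon>0$ and $C>0$ there is an undirected graph $G$ with $\beta^*(G)<2+\varepsilon$ and $\beta_1(G)>C$.*

### 1.2 Related Work

Bar-Yossef, Birk, Jayram and Kol [3] characterized scalar linear index codes by the minrank. Lubetzky and Stav [16] showed that non-linear codes can be far shorter. Orthogonality graphs over finite fields are standard examples of small minrank; see Peeters [19].

Blasiak, Kleinberg and Lubetzky [5, 6] bounded $\beta$ by linear programs over entropy functions. They obtained graphs with $\beta_1-\beta=\Theta(n)$, and networks with a polynomial gap between the linear and non-linear rates. The submodular function with which our proof starts is essentially theirs. Advantages of vector linear over scalar linear codes appear in [11, 13].

In Network Coding, exact solvability is known to depend irregularly on the alphabet [8, 15]. Arguments of that kind exploit equality in a cut bound, as does the study of matroid representations by partitions and by almost affine codes [18, 20]. The codes that we must exclude may exceed the independence bound by a large factor, so no such equality is available. Our main task is to recover an exact structure inside an arbitrary code of length $O(r)$. The last step then adapts a classical idea: a characteristic polynomial that counts something must be nonnegative [9].

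For the Shannon capacity, the possible finite-length behaviors were studied by Alon and Lubetzky [2]. Chen, Chen, Liang, Mao and Zuoning [7] recently classified the sets of lengths at which that capacity can be attained. Our question is of the same type, but the methods are different. The proofs of Theorems 1.4 and 1.5 build on the Cayley graph construction of [1].

The reduction in [1] turns a broadcast network $H$ into a Network Coding instance with one edge of finite capacity. The instance is solvable for $t$-bit inputs exactly when that edge can carry $\beta_t(H)$ bits. Theorem 1.2 therefore has the following consequence.

**Corollary 1.6.** *For $f$ and $\varepsilon$ as in Theorem 1.2, there are a constant $C>0$ and a Network Coding instance with a single bottleneck edge in which, for every $t$, the capacity needed for $t$-bit inputs is $(1\pm\varepsilon)Cf(t)$.*

## 2 Optimal codes for products of orthogonality graphs

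The standard Hermitian form over the field of order $q$ is $\langle x,y\rangle=\sum_jx_jy_j^{\sqrt q}$. We use three facts about finite-dimensional nondegenerate Hermitian spaces over finite fields, valid in every characteristic (see [21]).

- Every nondegenerate subspace has an orthonormal basis.
- Every nondegenerate plane has a basis $p,p'$ with $\langle p,p\rangle=\langle p',p'\rangle=0$ and $\langle p,p'\rangle=1$.
- (Witt's theorem.) Every form-preserving linear bijection between two subspaces extends to a unitary map of the whole space.

Let $\mathbb U$ be the set of tuples $(z_1,\dots,z_m)$ in which $z_i$ is a finitely supported infinite sequence over $K_i$. Two tuples are *orthogonal* if they are orthogonal in every component.

**Definition (Flats).** A *flat* is a product of finite-dimensional subspaces, one in each component of $\mathbb U$. Its dimension is the vector of their dimensions. It is *nondegenerate* if all its components are. An *axis of type $i$* is a nondegenerate flat whose dimension is the $i$th unit vector. We write $E_k$ for the flat spanned by the first $kw_i$ basis vectors in each component $i$. Its dimension is $kw$, where $w=(w_1,\dots,w_m)$.

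A *unitary map* of $E_k$ acts unitarily in each component. We extend it to $\mathbb U$ by the identity on $E_k^\perp$. The vertex set $V$ of $G_r$ is a subset of $E_r$, and distinct vertices are non-adjacent exactly when they are orthogonal.

The heart of the proof is the following bound for a fixed alphabet.

**Proposition 2.1.** *For every $a\ge2$ we have $\liminf_{r\to\infty}L_a^*(G_r)/r\ge\kappa(a)$.*

**Proof of Theorem 1.1.** If the blocks $x_z$ lie in $K_i$, broadcast $\sum_{z\in V}x_zz_i$. The inner product of this vector with $z_i$ is $x_z\langle z_i,z_i\rangle$ plus terms known to receiver $z$, who can therefore decode. Embedding $\Sigma$ in $\prod_iK_i^{\nu_i}$ and concatenating these codes gives $L_a(G_r)\le r\kappa(a)$.

For the lower bound, let $i$ minimize $w_i$. The tuples of basis vectors $(e_j,\dots,e_j)$, $1\le j\le rw_i$, form an independent set in $G_r$. Two distinct inputs that differ only on this set are confusable, so $L_a^*(G_r)\ge rw_i\log a$. Since $\kappa(a)\le w_i(\log a+\log q_i)$, this proves the lower bound for all $a\ge q_i^{1/\varepsilon}$ and all $r$. Proposition 2.1 covers the finitely many remaining values of $a$. ∎

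For the rest of this section, fix $a$ and let $\lambda$ be the limit inferior in Proposition 2.1. It is finite by the upper bound. We let $r$ tend to infinity along a sequence on which $L_a^*(G_r)/r\to\lambda$.

The proof has two parts. Sections 2.1 and 2.2 show that a code carries an amount $h_i$ of information per dimension of the $i$th component, where $\sum_iw_ih_i\le\lambda$. Sections 2.3 and 2.4 show that, in the relevant range, this information comes in whole multiples of $\log q_i$, and that one dimension from each component must together carry at least $\log a$.

### 2.1 A limiting rank function

Let $X\in\Sigma^V$ be uniformly distributed on a maximum independent set of $\mathfrak C_a(G_r)$. Write $\mathrm{Ent}$ for Shannon entropy. For $T\subseteq V$ and $S\subseteq E_r$ put
$$D(T)=|T|\log a-\mathrm{Ent}(X_T),\qquad d(S)=D(V)-D(V\setminus S).$$
The function $d$ is nondecreasing and submodular, with $0\le d(S)\le|S|\log a$ and $d(E_r)=L_a^*(G_r)$. The same holds for $\bar d(S)$, the average of $d(\sigma S)$ over all unitary maps $\sigma$ of $E_r$. In addition, $\bar d$ is invariant under these maps.

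For a set function $\varphi$ we write $\varphi(S\mid T)=\varphi(S\cup T)-\varphi(T)$. If $\varphi$ is nondecreasing and submodular, this quantity is nonnegative and nonincreasing in $T$.

Let $N_b=E_r\cap E_{r-b}^\perp$ be the flat spanned by the last $bw_i$ basis vectors in each component of $E_r$. For a finite set $S\subseteq\mathbb U$ and an integer $\ell\ge0$, define
$$\Phi_\ell(S)=\lim_{r\to\infty}\frac1r\sum_{b=0}^{r}\bar d(S+N_\ell\mid N_b). \tag{2}$$
The summands are at most $|S||N_\ell|\log a$, which does not depend on $r$. By passing to a subsequence, we may therefore assume that all of these countably many limits exist. For the same reason, omitting boundedly many values of $b$, or shifting $b$ by a constant, does not change the limit.

For $\ell\le b\le r-k$, the flat $E_k+N_b$ is a unitary image of $N_{b+k}$. Hence
$$\bar d(E_k+N_\ell\mid N_b)\le\bar d(N_{b+k})-\bar d(N_b).$$
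The right-hand sides sum to at most $kL_a^*(G_r)$, so $\Phi_\ell(E_k)\le k\lambda$. Since $\Phi_\ell(S)$ is nondecreasing in $\ell$, we obtain a finite limit
$$\Phi(S)=\lim_{\ell\to\infty}\Phi_\ell(S).$$
The function $\Phi$ is nondecreasing, submodular, and invariant under the unitary maps of every $E_k$. It satisfies
$$\Phi(\{0\})=0,\qquad \Phi(E_k)\le k\lambda. \tag{3}$$
The purpose of the two limits is the following property.

**Claim 2.2.** *If $M$ is a nondegenerate flat and $S,T\subseteq M^\perp$ are finite, then $\Phi(S\mid T+M)=\Phi(S\mid T)$. In particular, $\Phi(S\mid M)=\Phi(S)$.*

*Proof.* The inequality $\le$ holds because $T\subseteq T+M$. For the converse, enlarging $M$ can only decrease the left-hand side. By adding unused basis vectors we may thus assume that $\dim M=jw$ for some $j$. Choose $k$ with $S,T,M\subseteq E_k$.

For $\ell\le b\le r-k-j$, there is a unitary map of $E_r$ that fixes $E_k\cap M^\perp$ and $N_\ell$ pointwise, takes $M+N_\ell$ to $N_{\ell+j}$, and takes $M+N_b$ to $N_{b+j}$. It is obtained by matching orthonormal bases. Therefore
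$$\begin{aligned}
\bar d\big(S+N_\ell\mid(T+M+N_\ell)\cup N_b\big)
&\ge\bar d\big(S+N_\ell\mid(T+M+N_\ell)\cup(M+N_b)\big)\\
&=\bar d\big(S+N_\ell\mid(T+N_{\ell+j})\cup N_{b+j}\big)\\
&\ge\bar d\big((S\cup T)+N_\ell\mid N_{b+j}\big)-\bar d\big(T+N_{\ell+j}\mid N_{b+j}\big).
\end{aligned}$$
Averaging over $b$ and letting $r\to\infty$ gives
$$\Phi_\ell(S\mid T+M)\ge\Phi_\ell(S\cup T)-\Phi_{\ell+j}(T).$$
Now let $\ell\to\infty$. The last assertion is the case $T=\{0\}$. ∎

### 2.2 Linearity of the rank function

Submodularity concerns unions of sets, and the sum of two flats is much larger than their union. The next claim shows that $\Phi$ does not distinguish between the two for orthogonal nondegenerate flats.

**Claim 2.3.** *If $U,U'$ are orthogonal nondegenerate flats, then $\Phi(U+U')=\Phi(U)+\Phi(U')$.*

*Proof.* By Claim 2.2, $\Phi(U\cup U')=\Phi(U)+\Phi(U')$. It remains to show that $\gamma=\Phi(U+U'\mid U\cup U')$ vanishes.

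Take mutually orthogonal copies $U_1,\dots,U_k$ of $U$ and $U_1',\dots,U_k'$ of $U'$, and consider the $k^2$ flats $U_s+U'_t$. Fix $(s,t)$, and let $M$ be the sum of the other $2k-2$ copies. Each of the other $k^2-1$ flats is contained in $(U_s\cup U'_t)+M$. By Claim 2.2 and invariance,
$$\Phi\big(U_s+U_t'\mid(U_s\cup U_t')+M\big)=\gamma.$$
So if we form the union of the $k^2$ flats one at a time, each of them increases $\Phi$ by at least $\gamma$. This union lies in a nondegenerate flat of dimension $O(k)$. By (3) and invariance, $k^2\gamma=O(k)$. Hence $\gamma=0$. ∎

Let $h_i$ be the common value of $\Phi$ on the axes of type $i$, and let $h=(h_1,\dots,h_m)$. A nondegenerate flat $F$ is an orthogonal sum of axes, so $\Phi(F)=h\cdot\dim F$. In particular,
$$\sum_iw_ih_i=\Phi(E_1)\le\lambda. \tag{4}$$
We now remove the orthogonality assumption.

**Claim 2.4.** *If $F$ is any flat and $A\not\subseteq F$ is an axis of type $i$, then $\Phi(A\mid F)=h_i$.*

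*Proof.* Let $A$ be spanned by $v$, with $\langle v,v\rangle=1$. In component $i$, take $k$ disjoint pairs of coordinates that are unused by $F+A$. Choose a basis $p_s,p'_s$ of the $s$th coordinate plane, as in the second fact above, and set
$$v_s=v+p_s-\sum_{t<s}p'_t\qquad(1\le s\le k).$$
These vectors are orthonormal. Let $A_s$ be the axis spanned by $v_s$. The linear map that fixes $F$ and sends $v$ to $v_s$ is a form-preserving bijection from $F+A$ to $F+A_s$. By Witt's theorem, $\Phi(A_s\mid F)=\Phi(A\mid F)$. Claim 2.2 and submodularity now give
$$kh_i\le\Phi(A_1\cup\dots\cup A_k)\le\Phi(F)+k\,\Phi(A\mid F).$$
Letting $k\to\infty$ shows that $\Phi(A\mid F)\ge h_i$. The reverse inequality follows from submodularity. ∎

**Corollary 2.5.** *If each of the flats $F,F'$ is a sum of axes, not necessarily orthogonal, then $\Phi(F\cup F')=h\cdot\dim(F+F')$.*

*Proof.* Write $F+F'$ as a direct sum of axes, each contained in $F$ or in $F'$. Adding these one at a time and using Claim 2.4 gives $\Phi(F\cup F')\ge h\cdot\dim(F+F')$.

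Next, extend $F+F'$ to some $E_k$ by adding coordinate axes one at a time. The same claim gives
$$h\cdot\dim E_k=\Phi(E_k)\ge\Phi(F+F')+h\cdot\big(\dim E_k-\dim(F+F')\big).$$
Thus $\Phi(F\cup F')\le\Phi(F+F')\le h\cdot\dim(F+F')$. ∎

### 2.3 Limiting likelihood ratios

Fix $k\ge4$ such that $q_i^{k-3}\ge a$ for all $i$, and put $E=E_k$. Let $\mathcal F$ be the finite lattice of flats $F$ with $E_1\subseteq F\subseteq E$.

Every $F\in\mathcal F$ is a sum of axes. Indeed, $F=E_1+(F\cap E_1^\perp)$, and for a vector $v$ orthogonal to the first basis vector $e_1$, at least one of $v$ and $v+e_1$ has nonzero inner product with itself. So Corollary 2.5 applies to all members of $\mathcal F$.

A *hyperplane of type $i$* is a member of $\mathcal F$ that has codimension one in $E$ in component $i$ and agrees with $E$ in the other components. Let $P_i^*$ and $P_i$ be the hyperplanes of type $i$ on which, respectively, the last and the second-to-last coordinate of that component of $E$ vanishes. Put
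$$Q^*=\bigcap_iP_i^*,\qquad Q=\bigcap_iP_i.$$

The next lemma converts the entropy identities of Corollary 2.5 into identities between random variables. Part (d) is the only place in the proof of Proposition 2.1 where the receivers are used.

**Lemma 2.6.** *There are nonnegative random variables $(Z_F)_{F\in\mathcal F}$, each of mean $1$, with the following properties.*

*(a) If $F+F'=E$, then $Z_{F\cap F'}=Z_FZ_{F'}$ almost surely.*

*(b) If $F\subseteq F'$, then $\mathbb E[Z_F\,\psi(Z_{F'})]=\mathbb E[Z_{F'}\,\psi(Z_{F'})]$ for every Borel function $\psi\ge0$.*

*(c) If $P$ is a hyperplane of type $i$, then $\mathbb E[Z_P\log Z_P]\le h_i$.*

*(d) For every Borel set $I$, we have $\Pr[Z_{Q^*}>0,\ Z_Q\in I]\le\frac1a\Pr[Z_Q\in I]$.*

*Proof.* For each $\ell$ we take a large $r=r(\ell)$, specified below. Choose a unitary map $\sigma$ of $E_r$ and an integer $b\in[\ell,r-k]$ uniformly, independently of each other and of $X$. For $S\subseteq E$ let
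$$T_S=V\setminus\sigma\big((S+N_\ell)\cup N_b\big).$$
Since $E\cap N_\ell=\{0\}$, we have $T_{S\cap S'}=T_S\cup T_{S'}$ and $T_{S\cup S'}=T_S\cap T_{S'}$.

For $T\subseteq V$, let $p_T(y)=a^{|T|}\Pr[X_T=y_T]$ be the density of $X_T$ with respect to the uniform distribution. Obtain $Y$ from $X$ by replacing the coordinates outside $T_E$ with independent uniform symbols, and define
$$Z_S^\ell=\frac{p_{T_S}(Y)}{p_{T_E}(Y)}.$$
Given $\sigma$ and $b$, the word $Y$ has density $p_{T_E}$. Hence, conditionally on $\sigma$ and $b$, every function $\theta$ satisfies
$$\mathbb E\big[Z_S^\ell\,\theta(Y_{T_S})\big]=\mathbb E\big[\theta(X_{T_S})\big]. \tag{5}$$
In particular, $\mathbb EZ_S^\ell=1$ and $\mathbb E[Z_S^\ell\log Z_S^\ell]=\mathbb E[D(T_S)-D(T_E)]$. By (2), the last expression tends to $\Phi_\ell(E)-\Phi_\ell(S)$ as $r\to\infty$. We can therefore choose $r(\ell)$ so that
$$\mathbb E[Z_S^\ell\log Z_S^\ell]=\mathbb E[D(T_S)-D(T_E)]\longrightarrow\Phi(E)-\Phi(S)\qquad(\ell\to\infty) \tag{6}$$
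for all $S\subseteq E$.

By (6), the variables $Z_S^\ell$ are uniformly integrable. Along a subsequence, the vector $(Z_F^\ell)_{F\in\mathcal F}$ thus converges in distribution to a vector $(Z_F)_{F\in\mathcal F}$ whose entries have mean $1$. We verify the four properties.

(a) Let $F+F'=E$. By Corollary 2.5, $\Phi(F\cup F')=\Phi(E)$. So (6) and Pinsker's inequality give $\mathbb E|Z^\ell_{F\cup F'}-1|\to0$.

The function $\pi=p_{T_F}\,p_{T_{F'}}/p_{T_F\cap T_{F'}}$, with $0/0=0$, is a probability density on $\Sigma^{T_F\cup T_{F'}}$. The relative entropy of $p_{T_F\cup T_{F'}}$ with respect to $\pi$ is
$$D(T_{F\cap F'})+D(T_{F\cup F'})-D(T_F)-D(T_{F'}).$$
By (6) and Corollary 2.5, its expectation tends to
$$h\cdot\big(\dim F+\dim F'-\dim(F\cap F')-\dim(F+F')\big)=0.$$
Put $W^\ell=\pi(Y)/p_{T_E}(Y)$. This variable has mean $1$, and Pinsker's inequality gives $\mathbb E|Z^\ell_{F\cap F'}-W^\ell|\to0$. Since $Z_F^\ell Z_{F'}^\ell=W^\ell Z^\ell_{F\cup F'}$, the difference $Z^\ell_{F\cap F'}-Z_F^\ell Z_{F'}^\ell$ tends to $0$ in probability. This proves (a).

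(b) If $F\subseteq F'$, then $T_{F'}\subseteq T_F$. Given $\sigma$ and $b$, the variable $Z^\ell_{F'}$ is a function of $Y_{T_{F'}}$. So (5) gives the identity for each $\ell$. For bounded continuous $\psi$ it passes to the limit by uniform integrability. The two sides then define the same finite Borel measure, which proves (b).

(c) The function $z\log z$ is continuous and bounded below, and $\Phi(E)-\Phi(P)=h_i$. So (c) follows from (6) and Fatou's lemma.

(d) Let $z\in E$ consist of the last basis vector of each component. Then $z\in Q$, and $z$ is orthogonal to $Q^*+N_\ell$ and to $N_b$. Hence the vertex $v=\sigma z$ and all its neighbors in $G_r$ belong to $T_{Q^*}$, while $v\notin T_Q$.

Condition on $\sigma$, $b$ and all coordinates of $Y$ other than $Y_v$. This determines $Z_Q^\ell$, and $Y_v$ remains uniform. The support of $X$ is independent in the confusion graph, so $X_v$ is determined by the values of $X$ at the neighbors of $v$. Consequently, at most one value of $Y_v$ makes $Z^\ell_{Q^*}$ positive. For bounded continuous $\psi\ge0$ and $c>0$ we obtain
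$$\mathbb E\big[\min(1,cZ^\ell_{Q^*})\,\psi(Z^\ell_Q)\big]\le\tfrac1a\,\mathbb E\,\psi(Z_Q^\ell).$$
Let $\ell\to\infty$ and then $c\to\infty$. The result is an inequality between two finite Borel measures, which is (d). ∎

### 2.4 Proof of Proposition 2.1

**Claim 2.7.** *Almost surely, any two hyperplanes $P,P'$ of the same type with $Z_P,Z_{P'}>0$ satisfy $Z_P=Z_{P'}$.*

*Proof.* If $P\ne P'$, there is a third hyperplane $P''$ containing $P\cap P'$. Any two of the three have the same intersection, so Lemma 2.6(a) gives
$$Z_PZ_{P'}=Z_PZ_{P''}=Z_{P'}Z_{P''}.$$
If $Z_P,Z_{P'}>0$, it follows that $Z_{P'}=Z_{P''}=Z_P$. ∎

**Claim 2.8.** *Let $P$ be a hyperplane of type $i$, and let $q=q_i$. Almost surely, either $Z_P\in\{0,1,q,q^2,\dots\}$ or $Z_P\ge q^{k-3}$.*

*Proof.* Let $1\le j\le k-2$. Choose $F_0\in\mathcal F$ that has codimension $j$ in $P$ in component $i$ and agrees with $E$ elsewhere. The interval $[F_0,P]$ is isomorphic to the lattice of subspaces of $K_i^j$.

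Let $F$ be a member of this interval, of codimension $l$ in $P$. Then $F$ is an intersection of $l+1$ hyperplanes defined by linearly independent functionals, and any given hyperplane containing $F$ may be taken as one of them. By Lemma 2.6(a) and Claim 2.7, the following hold almost surely:

- $Z_F>0$ exactly when $Z_{P'}>0$ for all hyperplanes $P'\supseteq F$;
- in that case, $Z_F=Z_P^{\,l+1}$.

The members of the interval with $Z_F>0$ thus form a family closed under enlargement. It is also closed under intersection, since $F\cap F'$ is an intersection of independent hyperplanes each containing $F$ or $F'$. So, on the event $Z_P>0$, there is a random flat $J\in[F_0,P]$ such that, within the interval, $Z_F>0$ if and only if $J\subseteq F$.

For a compact interval $I\subset(0,\infty)$, Lemma 2.6(b) gives
$$\Pr[Z_P\in I,\ J\subseteq F]=\mathbb E\big[Z_FZ_P^{-l-1}\mathbf 1_I(Z_P)\big]=\mathbb E\big[Z_P^{-l}\mathbf 1_I(Z_P)\big].$$
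The Möbius function of the subspace lattice equals $(-1)^lq^{\binom l2}$ on intervals of length $l$. Möbius inversion and the $q$-binomial theorem therefore yield
$$\begin{aligned}
0\le\Pr[Z_P\in I,\ J=P]
&=\mathbb E\Big[\mathbf 1_I(Z_P)\sum_{l=0}^j\binom jl_{\!q}(-1)^lq^{\binom l2}Z_P^{-l}\Big]\\
&=\mathbb E\Big[\mathbf 1_I(Z_P)\prod_{l=0}^{j-1}\Big(1-\frac{q^l}{Z_P}\Big)\Big].
\end{aligned}$$
For $j=1$ the product is negative on $(0,1)$. For $2\le j\le k-2$ it is negative on $(q^{j-2},q^{j-1})$. Hence $Z_P$ lies in each of these intervals with probability zero. ∎

**Claim 2.9.** *Almost surely, either $Z_Q=0$ or $Z_Q\ge a$.*

*Proof.* By Lemma 2.6(a), we have $Z_Q=\prod_iZ_{P_i}$, $Z_{Q^*}=\prod_iZ_{P_i^*}$ and $Z_{Q\cap Q^*}=Z_QZ_{Q^*}$. By Claim 2.7, $Z_Q=Z_{Q^*}$ whenever both are positive. For a compact interval $I\subset(0,a)$, Lemma 2.6(b) then gives
$$\Pr[Z_{Q^*}>0,\ Z_Q\in I]=\mathbb E\big[Z_{Q\cap Q^*}Z_Q^{-2}\mathbf 1_I(Z_Q)\big]=\mathbb E\big[Z_Q^{-1}\mathbf 1_I(Z_Q)\big].$$
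If $\Pr[Z_Q\in I]>0$, the right-hand side exceeds $\frac1a\Pr[Z_Q\in I]$, contrary to Lemma 2.6(d). ∎

We can now finish the proof. On the event $Z_Q>0$, each $Z_{P_i}$ is at least $1$. Put $\nu_i=\lfloor\log_{q_i}Z_{P_i}\rfloor$. If every $Z_{P_i}$ is a power of $q_i$, then $\prod_iq_i^{\nu_i}=Z_Q\ge a$ by Claim 2.9. Otherwise Claim 2.8 gives some $\nu_i\ge k-3$, and again $\prod_iq_i^{\nu_i}\ge a$. In both cases $\sum_iw_i\log Z_{P_i}\ge\kappa(a)$.

Multiply this inequality by $Z_Q$ and take expectations, writing $\log^+z=\log\max(z,1)$. By Lemma 2.6(b), Claim 2.8, Lemma 2.6(c) and (4),
$$\kappa(a)\le\sum_iw_i\,\mathbb E[Z_Q\log^+Z_{P_i}]=\sum_iw_i\,\mathbb E[Z_{P_i}\log Z_{P_i}]\le\sum_iw_ih_i\le\lambda.$$
This proves Proposition 2.1 and completes the proof of Theorem 1.1. ∎

## 3 The possible behaviors of the cost

### 3.1 Proof of Theorems 1.2 and 1.3

We begin with Theorem 1.3. We use one field for each small alphabet size $i$, and choose its weight so that its code costs about $f(i)$.

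Fix a small $\delta>0$ and let $\phi=\inf_af(a)/\log a$. Choose $a_0$ with $f(a_0)\le(1+\delta)\phi\log a_0$, and an integer $T\ge a_0^{1/\delta}$. For $a>T$, the integer $e(a)=\lceil\log a/\log a_0\rceil$ is at most $(1+\delta)\log a/\log a_0$. Hence
$$f(a)\le e(a)f(a_0)\le(1+\delta)^2\phi\log a\le(1+\delta)^2f(a)\qquad(a>T). \tag{7}$$

Choose an integer $u\ge2/\delta$ such that $(a-1)^{u+2}<a^u$ for $2\le a\le T$. We index the fields by $i=2,\dots,T$. Let $q_i$ be the least power of $4$ that is at least $i^u$, so that $i^u\le q_i\le i^{u+2}$. For a sufficiently large $W$ there are positive integers $w_i$ with
$$Wf(i)\le w_i\log q_i\le(1+\delta)Wf(i).$$

**Claim 3.1.** *For all $a\ge2$ we have $(1+\delta)^{-3}Wf(a)\le\kappa(a^u)\le(1+\delta)^3Wf(a)$.*

*Proof.* For the upper bound, take $\nu_a=1$ if $a\le T$. If $a>T$, take $\nu_{a_0}=e(a)$ and use (7). In both cases the other $\nu_i$ are zero.

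For the lower bound, suppose that $\prod_iq_i^{\nu_i}\ge a^u$, and let $p=\prod_ii^{\nu_i}$. Then $p^{u+2}\ge a^u$, and
$$\sum_i\nu_iw_i\log q_i\ge W\sum_i\nu_if(i)\ge Wf(p).$$
If $a\le T$, the choice of $u$ gives $p\ge a$, so $f(p)\ge f(a)$. If $a>T$, then by (7),
$$f(p)\ge\phi\log p\ge\frac{\phi\log a}{1+\delta}\ge\frac{f(a)}{(1+\delta)^3}.\qquad∎$$

Obtain $G$ from $G_r$ by replacing each vertex with $u$ pairwise non-adjacent copies, and each edge with a complete bipartite graph. Grouping the $u$ blocks of a vertex into one identifies $\mathfrak C_a(G)$ with $\mathfrak C_{a^u}(G_r)$. For small $\delta$ and large $r$, Theorem 1.1 and Claim 3.1 prove Theorem 1.3 with $C=rW$.

For Theorem 1.2, apply Theorem 1.3 to the function $a\mapsto f(\lceil\log a\rceil)$, which satisfies its hypotheses. The rounding in $\beta_t=\lceil L_{2^t}\rceil$ is negligible because $C$ can be taken large. ∎

### 3.2 Proof of Theorem 1.4

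In the OR product $\Gamma\vee\Gamma'$, two pairs are adjacent if they are adjacent in at least one coordinate. In the categorical product $\Gamma\times\Gamma'$, they must be adjacent in both. We write $\Gamma^k$ for the $k$-fold OR power, and $K_D$ now denotes the complete graph on $D$ vertices. We use the following facts from [1, Section 2]:
$$\mathfrak C_2(k\cdot H)=\mathfrak C_2(H)^k,\qquad \chi_f(\Gamma^k)=\chi_f(\Gamma)^k,\qquad \chi(\Gamma)\le\big\lceil\chi_f(\Gamma)\ln|V(\Gamma)|\big\rceil. \tag{8}$$
The last one holds for every graph with an edge. We also use the elementary facts that $\chi$ and $\chi_f$ are submultiplicative under the OR product, and that this product preserves homomorphisms.

**Proof of part (ii).** Let $\Gamma=\mathfrak C_2(H)$, $D=\chi(\Gamma)$, $M=\chi(\Gamma^2)$ and $\Delta=\beta_1(2\cdot H)-\beta_1(H)$. In an optimal coloring of $\Gamma^2$, let $S_x$ be the set of colors used on $\{x\}\times V(\Gamma)$. Then $|S_x|\ge D$, and adjacent vertices receive disjoint sets. In particular $M\ge2D$. It follows that $\Delta\ge1$ and $\log(M/D)\le\Delta+1\le2\Delta$.

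The map $x\mapsto S_x$ is a homomorphism into the disjointness graph on the subsets of $[M]$ of size at least $D$. That graph has at most $2^M$ vertices and fractional chromatic number at most $M/D$. By (8), $\chi(\Gamma^k)\le\lceil(M/D)^kkM\rceil$. Hence
$$\beta_1(k\cdot H)\le2k\Delta+\lceil\log k\rceil+\beta_1(2\cdot H)\le\beta_1(2\cdot H)+3k\Delta.\qquad∎$$

For part (i) we need graphs that impose a large fixed charge and almost no charge per copy. For $N\ge2$, let $B_N$ be the Cayley graph on $\mathbb Z_2^N$ in which vectors at Hamming distance at least $N-\sqrt N$ are adjacent. The following lemma is proved in Appendix A.

**Lemma 3.2.** *We have $\chi_f(B_N)=O(1)$ and $\chi(B_N)\ge N/(2\ln N)$.*

A categorical product with $B_N$ offers a choice between paying this fixed charge and paying for a clique.

**Claim 3.3.** *For all graphs $B$ and $Y$ and all $D,k\ge1$,*
$$\chi\big((K_D\times B)^k\vee Y\big)\ge\min\{\chi(B),\,D^k\chi(Y)\}.$$

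*Proof.* By induction it suffices to treat $k=1$. Consider a proper coloring with fewer than $\chi(B)$ colors. The projection of a color class to $K_D\times B$ is independent. So the vertices $v\in V(B)$ for which this projection has two or more elements in $V(K_D)\times\{v\}$ form an independent set of $B$.

Some $v$ lies in none of these independent sets. The $D$ copies $\{(s,v)\}\times V(Y)$ of $Y$, for $s\in V(K_D)$, then use disjoint sets of colors. ∎

**Proof of part (i).** Let $s_j=g(j+1)-g(j)$ and $c_j=g(j)-js_j$. By the hypotheses, $s_0\ge s_1\ge\dots>0$ and $0=c_0\le c_1\le\cdots$. Put
$$g_m(k)=\min_{0\le j\le m}(s_jk+c_j).$$
This equals $g(k)$ for $k\le m$, and lies between $g(k)$ and $kg(m)/m$ for $k>m$. Since $g(m)/m$ tends to $\inf_kg(k)/k$, we may fix $m$ with $g\le g_m\le(1+\varepsilon/2)g$.

For a large $C$ and $1\le i\le m$, set
$$D_i=\lceil2^{C(s_{i-1}-s_i)}\rceil+1,\qquad N_i=\lceil2^{Cc_i}\rceil+1,\qquad D_{m+1}=\lceil2^{Cs_m}\rceil+1,$$
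and define
$$\Gamma=(K_{D_1}\times B_{N_1})\vee\dots\vee(K_{D_m}\times B_{N_m})\vee K_{D_{m+1}}.$$
Repeated use of Claim 3.3 gives
$$\chi(\Gamma^k)\ge\min_{0\le j\le m}\ \chi(B_{N_j})\prod_{i>j}D_i^k,$$
where the first factor is read as $1$ for $j=0$.

For the converse, fix $j$. Project the factors with $i>j$ to $K_{D_i}$, and the others to $B_{N_i}$. For $j\ge1$, the graph $(B_{N_1}\vee\dots\vee B_{N_j})^k$ has at most $2^{mkN_j}$ vertices and fractional chromatic number $2^{O(mk)}$. By (8), its chromatic number is at most $2^{O(mk)}N_j$. Together with Lemma 3.2, the two bounds give
$$\log\chi(\Gamma^k)=Cg_m(k)+O(k+\log C), \tag{9}$$
where the implied constant depends only on $g$ and $m$.

The graph $\Gamma$ is a Cayley graph of an Abelian group, so we can apply the construction of [1]. Let $H$ have one block for each vertex of $\Gamma$. For each ordered pair $(u,v)$ of adjacent vertices, there is a receiver that wants $x_u$ and knows all blocks except $x_u$ and $x_v$.

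The unit vectors span a copy of $\Gamma$ in $\mathfrak C_2(H)$. Conversely, the map
$$x\mapsto\Big(|x|\bmod3,\ \sum_vx_vv\Big),$$
where $|x|$ is the Hamming weight, is a homomorphism from $\mathfrak C_2(H)$ to $K_3\vee\Gamma$. Indeed, confusable inputs of equal weight modulo $3$ differ by moving a single $1$ along an edge of $\Gamma$. Therefore
$$\chi(\Gamma^k)\le\chi(\mathfrak C_2(k\cdot H))\le3^k\chi(\Gamma^k).$$
So (9) holds with $\beta_1(k\cdot H)$ on the left. Since $g$ grows at least linearly, the error term is at most $\varepsilon Cg(k)/2$ for all $k\ge1$ once $C$ is large. ∎

### 3.3 Proof of Theorem 1.5

Fix an integer $D>2^C$ and let $N$ be large. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^{D+1}$, any $D+1$ of which are linearly independent. By compactness, there is an $\eta\in(0,1)$ such that every unit vector $v$ satisfies $|\langle u_j,v\rangle|<\eta$ for at most $D$ indices $j$.

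Join two unit vectors $v,v'$ if $\|v+v'\|<\eta$. By the Borsuk–Ulam theorem, this graph has chromatic number at least $D+2$ (see [17]). By the de Bruijn–Erdős theorem, so does some finite subgraph $\Gamma$. Let $G$ be the complement of $\Gamma$. The inputs of weight one span a copy of $\Gamma$ in $\mathfrak C_2(G)$, so $\beta_1(G)\ge\log(D+2)>C$.

Let $B$ be the graph on $\mathbb Z_2^N$ joining vectors at distance at least $N-D$. For a vertex $v$, let $s(v)\in\mathbb Z_2^N$ be the indicator vector of the indices $j$ with $\langle u_j,v\rangle>0$. We claim that
$$x\mapsto\Big(|x|\bmod2,\ \sum_vx_vs(v)\Big)$$
is a homomorphism from $\mathfrak C_2(G)$ to $K_2\vee B$.

Two confusable inputs differ exactly on a set $\{v\}\cup W$, where $W$ consists of neighbors of $v$ in $\Gamma$. If $|W|$ is even, the two parities differ. Suppose that $|W|$ is odd. For each of the at least $N-D$ indices $j$ with $|\langle u_j,v\rangle|\ge\eta$, every $v'\in W$ has $s(v')_j=1+s(v)_j$. Thus $s(v)+\sum_{v'\in W}s(v')$ has weight at least $N-D$, which proves the claim.

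The vectors of weight less than $(N-D)/2$ form an independent set in the Cayley graph $B$. Its density tends to $1/2$ as $N\to\infty$. Hence $\chi_f(\mathfrak C_2(G))\le2\chi_f(B)\le4+o(1)$, and $\beta^*(G)<2+\varepsilon$ for large $N$. ∎

## 4 Conclusions and open problems

- Up to scaling and an arbitrarily small relative error, monotonicity, subadditivity and linear growth characterize the optimal broadcast cost as a function of the block length. The analogous conditions characterize it as a function of the alphabet size. Both statements already hold for undirected graphs.

- Our proof passes to limits and gives no bound on $r_0$. How many vertices are needed to realize a given sequence on the range $t\le T$, for instance $\lceil t/s\rceil$? It would also be interesting to describe the sequences $\beta_t$ exactly, without scaling.

- A nondecreasing subadditive function $g$ is within a factor $2$ of the concave function $\inf_j(1+k/j)g(j)$. Theorem 1.4(i) therefore describes the sequences $\beta_1(k\cdot H)$ up to scaling and a factor $2+\varepsilon$. Part (ii) shows that a description up to $1+\varepsilon$ must differ from the one for block lengths. We do not know what it is, or whether part (i) holds for undirected graphs.

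- The two kinds of amortization can be combined. Which functions of two variables can be approximated by $\beta_t(k\cdot H)$?

## A Appendix

### A.1 Proof of Lemma 3.2

Graphs of this type were used in [1], with a lower bound of order $\sqrt N$ on the chromatic number; see also [12, Section 2.6]. We need a nearly linear bound. The argument below combines the Borsuk–Ulam theorem with random rounding, as has been done for non-additive discrepancy [10].

The vectors of weight less than $(N-\sqrt N)/2$ form a nonempty independent set in $B_N$. By the central limit theorem, its density is bounded away from $0$. Since $B_N$ is vertex transitive, $\chi_f(B_N)=O(1)$.

Now identify the vertices with $\{-1,1\}^N$, and let $A_1,\dots,A_c$ be the classes of a proper coloring. We may assume that $c<N$. For $y\in[-1,1]^N$, let $\mu_y$ be the product measure on $\{-1,1\}^N$ with mean $y$. The map
$$y\mapsto\big(\mu_y(A_i)-\mu_y(-A_i)\big)_{i=1}^c$$
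is continuous and odd. The $c$-skeleton of the cube $[-1,1]^N$ is $(c-1)$-connected, so by the Borsuk–Ulam theorem it admits no continuous odd map to the sphere $S^{c-1}$ (see [17, Section 5.3]). Our map therefore vanishes at some $y$ that has at most $c$ coordinates in $(-1,1)$.

For some $i$, both $A_i$ and $-A_i$ have $\mu_y$-measure at least $1/c$. Under $\mu_y$, the Hamming distance to either set is a $1$-Lipschitz function of at most $c$ independent coordinates. If its mean is $\rho$, the bounded differences inequality [14] shows that it vanishes with probability at most $e^{-2\rho^2/c}$. Thus $\rho\le\sqrt{(c\ln c)/2}$.

It follows that $A_i$ and $-A_i$ are at distance at most $\sqrt{2c\ln c}$. In other words, $A_i$ contains two vectors at distance at least $N-\sqrt{2c\ln c}$. Since $A_i$ is independent, $2c\ln c>N$, and so $c\ge N/(2\ln N)$. ∎
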